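# LL/SC from Pointer-Width CAS in Constant Time and Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Blelloch and Wei showed how $P$ processes, each with at most $k$ outstanding Load-Link (LL) operations, can implement $M$ Load-Link/Store-Conditional (LL/SC) objects of $L$ words from pointer-width read, write and Compare-and-Swap (CAS). Their operations take $O(L)$ time, and their space is $\Theta((M+kP^2)L)$. We reduce the space to
$$O\big((M+P)L+kP+P\log^3P\big)$$
with the same primitives and the same deterministic worst-case time. For single-word objects this gives constant time and $O(M+kP+P\log^3P)$ space. As in their algorithm, $P$ and $k$ are known in advance.

When a word has room for $3\log(kP)+O(1)$ bits beside a value or an object name, we also give a deterministic constant time algorithm with $O(M+kP)$ space. With bounded words, this bound was previously known only with randomization, expected time guarantees and fetch-and-add.

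## 1 Introduction

LL/SC lets a process update an object only if nobody has updated it since the process read it. CAS compares values instead, so it does not notice when a value is replaced and later restored. This is the ABA problem. Hardware offers CAS but not unrestricted LL/SC, which makes the cost of simulating LL/SC a basic question.

The best known deterministic simulation of many objects from bounded words is due to Blelloch and Wei [7]. It takes optimal time and $\Theta((M+kP^2)L)$ space. Bencivenga, Habashi and Woelfel [5] recently obtained $O(M+kP)$ space for values that fit in one word together with a tag. Their algorithm is randomized, uses fetch-and-add, and takes constant expected time against a weak adaptive adversary.

We remove the quadratic term in the original model of [7]. All our algorithms are deterministic and wait-free, and the LL/SC objects are linearizable. Time bounds are worst-case. Both time and space include local computation.

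**Result 1 (Load-Link/Store-Conditional).** *For known $P$ and $k$, a set of $P$ processes with at most $k$ outstanding LLs each can implement $M$ LL/SC objects of $L$ words using:*

1. *$O(L)$ time for LL and SC, and $O(1)$ time to validate or clear a link;*
2. *$O((M+P)L+kP+P\log^3P)$ words;*
3. *read, write and CAS on single words that need only be wide enough for a pointer.*

This bound is never asymptotically worse than that of [7], and $k$ no longer multiplies $L$. The values alone occupy $ML$ words, so the space is optimal whenever $M\ge P$ and $ML\ge kP+P\log^3P$. The bound of [7] is $O(ML)$ only when $M=\Omega(kP^2)$. For constant $k$ and $L$, Result 1 is within a factor $O(\log^3P)$ of optimal for every $M$, by a lower bound recalled in Section 2.

If tags are allowed, as in [5], the polylogarithmic term disappears.

**Result 2 (Tagged LL/SC).** *For known $P$ and $k$, a set of $P$ processes with at most $k$ outstanding LLs each can implement $M$ LL/SC objects of $b$ bits using:*

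1. *$O(1)$ time for every operation;*
2. *$M+kP$ shared words, and $O(k)$ local words per process;*
3. *read, write and CAS on words of at least $\max(b,\lceil\log M\rceil)+3\lceil\log(2kP+2)\rceil$ bits.*

The quadratic term in [7] comes from recycling buffers. Before reusing a buffer, a process checks $kP$ announcements by itself, and it needs $\Theta(kP)$ private buffers to keep working in the meantime. Sharing one scan cursor does not fix this, because $P$ contending processes may advance it only once between them.

Our main tool is a *lease manager*, which spreads one scan over whichever processes are running. It lends out *bins* of buffers. It lends a bin again only after a complete scan has found nothing in use there. The scan consists of $n$ procedures called *probes*. Definition 5.1 gives the exact guarantee.

**Result 3 (Lease Manager).** *Let $Q\ge2$ and $n\ge4Q(1+\log Q)$ be powers of two. A lease manager for $Q$ clients and $n$ probes can be implemented using:*

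1. *$O(\log n)$ steps and at most two probes to obtain a lease;*
2. *$O(n+Q\log Q\log n)$ bins and $O(n\log n)$ words of other memory;*
3. *registers and $O(1)$-word LL/SC objects, with at most three outstanding LLs per client.*

The manager uses LL/SC, which is what we are trying to build. We implement its LL/SC objects from the buffers that it lends out. This works because obtaining a bin consumes only logarithmically many buffers, and a bin can hold twice that many.

Section 4 proves Result 2 and is independent of the later sections. Section 5 proves Result 3, and Section 6 derives Result 1 from it.

## 2 Related Work

**LL/SC from CAS.** Table 1 compares implementations from bounded words. With unbounded sequence numbers, linear space is already known [11, 17]. The algorithm of [5], extended with a swap operation in [6], has shorter tags than Result 2. It also preserves quiescent history independence, which ours do not.

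| Algorithm | Value | Requirements beyond read, write, CAS | Time | Space |
|---|---|---|---|---|
| Jayanti and Petrovic [12] | one word | words of $4\log P$ bits | $O(1)$ | $O(MP)$ |
| Blelloch and Wei [7] | $L$ words | pointer-width words | $O(L)$ | $O((M+kP^2)L)$ |
| Bencivenga et al. [5] | word minus tag | $\log(kP)+O(1)$ tag bits, fetch-and-add, randomness | $O(1)$ expected | $O(M+kP)$ |
| **Result 2** | word minus tag | $3\log(kP)+O(1)$ tag bits | $O(1)$ | $O(M+kP)$ |
| **Result 1** | $L$ words | pointer-width words | $O(L)$ | $O((M+P)L+kP+P\log^3P)$ |

*Table 1: Implementations of $M$ LL/SC objects from bounded words.*

**Lower bounds.** Aghazadeh and Woelfel [2, Corollary 1] consider deterministic wait-free implementations of one single-bit LL/SC object from bounded writable CAS objects. They prove that worst-case step complexity $t$ requires at least $(P-1)/(2t)$ base objects. Hence Result 2 is optimal for constant $k$ when values fill a constant fraction of a word.

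**Techniques we build on.** Section 6 follows [7] in combining indirection, hazard pointers [16], an atomic read-and-announce, and two alternating supplies of buffers. Our read-and-announce posts the address to be read and lets the scanner finish the copy, as proposed by Khuong [15]. Inspecting one announcement per SC is an idea from [4, 13, 17].

Sharing a scan is an instance of the Write-All problem of Kanellakis and Shvartsman [14], from whom we take the use of a progress tree. Alistarh et al. [3] give a nonconstructive deterministic asynchronous algorithm with near-linear total work. We need an explicit algorithm in which, in addition, every short contribution earns its contributor a bin.

Our counting trees use the double refresh of [1, 10]. Rotating through three generations resembles epoch-based reclamation [8], although a stalled process cannot hold back our epochs. Helping through a pair of handshake bits goes back to Peterson [18].

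## 3 Preliminaries

There are $P\ge2$ asynchronous processes, any of which may crash. They communicate by atomic read, write and CAS on single words. A word can hold the address of any word in memory, and local arithmetic on words takes constant time. Memory is initialized before the execution starts. Logarithms are base 2.

An implementation is *linearizable* [9] if each operation appears to take effect at one point between its invocation and its response. It is *wait-free* if each operation finishes in a finite number of its caller's steps.

We use the handle interface of [7, 17]:

- `LL(X)` returns the value of $X$ and a handle $h$.
- `VL(X,h)` returns true exactly when no SC on $X$ has succeeded since that LL.
- `SC(X,h,v)` writes $v$ and returns true under the same condition, and otherwise returns false.
- `CL(h)` abandons the handle.

An LL is *outstanding* until its SC or CL. We also call an outstanding LL a *link*, and say that a successful SC on $X$ *breaks* all links to $X$. When we use LL/SC as a building block, we omit handles and silently clear links that are no longer needed.

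## 4 Tagged LL/SC from CAS

### 4.1 Implementation of Tagged LL/SC

Let $K=kP$. The handles are $0,\dots,K-1$. Each process owns $k$ of them and keeps the unused ones in a local list. SC and CL return their handle to this list as they finish.

A *color* is an integer modulo $2K+2$. For each handle $h$ there is a register `Ann[h]`, written only by the owner of $h$. It holds an object name and a color, both initially arbitrary.

An object is one word $(v,a,c,i)$. Here $v$ is the value, $a$ is the current color, $c$ is a candidate for the next color, and $i<K$ is a position in `Ann`. The *tag* $(a,c,i)$ starts at $(0,1,0)$. Each successful SC advances the search for an unannounced color by one step. The state of this search also serves as the version number, so no process has to store a set of free tags.

```
LL(X):
  h := an unused handle
  w := X
  Ann[h] := (X, w.a)
  w' := X
  if w'.a = w.a: saved[h] := w';   return (w'.v, h)
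  else:          saved[h] := dead; return (w.v, h)

VL(X, h):
  return saved[h] ≠ dead and X = saved[h]

SC(X, h, v):
  if saved[h] = dead: return false
  (_, a, c, i) := saved[h]
  if Ann[i] = (X, c): tag := (a, c+1, 0)       // reject c
  else if i < K-1:    tag := (a, c, i+1)
  else:               tag := (c, c+1, 0)       // adopt c
  return CAS(X, saved[h], (v, tag))
```
*Figure 1: Tagged LL/SC. The array `saved` is local.*

The time, space and word size in Result 2 follow directly from Figure 1.

### 4.2 Correctness Proof

An LL that saves `dead` is linearized at its first read of $X$. A successful SC occurs between its two reads, so later VL and SC calls with its handle correctly return false. Any other LL is linearized at its second read. Its VL and SC calls are linearized where they compare $X$ with `saved[h]`, by a read or a CAS. Result 2 follows from the next lemma.

**Lemma 4.1.** *Such a comparison succeeds if and only if no CAS on $X$ has succeeded since the second read of the LL.*

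*Proof.* If no CAS has succeeded, the comparison succeeds. For the converse, consider the first comparison in the execution that succeeds despite an intervening successful CAS. Let it involve object $X$ and handle $h$. Before this step, every successful SC on $X$ read `Ann` while the word that it replaced was current.

An *era* is a maximal interval in which the color of $X$ is constant. Consider an era of color $a$ before the faulty comparison. It starts with tag $(a,a+1,0)$.

During this era, each register `Ann[i]` holds at most two pairs $(X,c)$ with $c\ne a$: the pair present at the start, and the first pair written. Any later write belongs to an LL that began in the era, and such an LL on $X$ announces $a$. So at most $2K$ colors other than $a$ are rejected in the era. There are $2K+1$ such colors, and thus the candidate never reaches $a$.

It follows that adopting a candidate ends the era. Every other successful SC increases the pair $((c-a)\bmod(2K+2),\,i)$ lexicographically. Hence no tag repeats within an era.

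Now let $a$ be the color in `saved[h]`. The second read and the faulty comparison must lie in different eras of color $a$. The era just before the later one began after the second read and ended by adopting $a$. It therefore contains a successful SC with candidate $a$ and position $h$ that found `Ann[h]` different from $(X,a)$. But `Ann[h]` held $(X,a)$ throughout that era, a contradiction. ∎

## 5 Lease Manager

In this section, bins are only names and probes are arbitrary procedures.

**Definition 5.1.** A *lease manager* is given procedures `Probe(0)`, …, `Probe(n-1)`, each of which returns a bin. A client calls `Renew()` to obtain a bin. Its *lease* on that bin lasts from the response until its next call to `Renew`. Each client also starts with a lease on a bin of its own. The manager must be *safe*, meaning that for any two leases on the same bin $c$:

1. one ends before the other begins; and
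2. for every $j<n$, some execution of `Probe(j)` lies entirely between them and returns a bin other than $c$.

### 5.1 Implementation of the Lease Manager

The execution is divided into *epochs*, and the bins are divided among three *shelves*. Epoch $e$ lends bins from shelf $e\bmod3$. Epoch $e+1$ records which bins may still be on lease. Epoch $e+2$ runs the probes and marks the bins that must be withheld in epoch $e+3$.

Within an epoch, clients draw distinct integer *tickets*. A ticket entitles its holder to one bin and obliges it to perform one of $n$ *tasks*. The epoch ends after enough tickets have been issued, however many of their holders are stalled.

**Parameters.** Let $H$ be the least power of two with $H\ge Q(1+\log Q)$. For $\phi=0,\dots,\log n$, let
$$U_\phi=n/2^\phi,\qquad N_\phi=\max(U_\phi,2H).$$
Let
$$E=\sum_\phi N_\phi\le 2n+2H(1+\log n).$$
Tickets $0,\dots,E-1$ are divided into consecutive *phases* of lengths $N_0,N_1,\dots$. Counting from zero, the $i$th ticket of phase $\phi$ has *index* $i\bmod U_\phi$.

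Let $Z$ be the least power of two with $Z\ge E+4n$. A bin is a pair of a shelf in $\{0,1,2\}$ and a position in $\{0,\dots,Z-1\}$.

**Epoch-local objects.** An LL/SC object `Epoch`, initially 0, holds the epoch number modulo 3. Epoch $e$ is the interval in which exactly $e$ SCs on `Epoch` have succeeded. `Renew` makes at most two *attempts*. Each attempt begins with `LL(Epoch)` and belongs to the epoch in which that LL occurs.

Every other LL/SC object $Y$ of the manager is *epoch-local*. It holds a triple (stamp, cur, prev), and a fixed default value is stored beside it. Initially the stamp is 0 and both other fields hold the default, unless we say otherwise. The routines in Figure 2 reset `cur` once per epoch and keep its old value in `prev`.

```
Open(Y):                              // called in an attempt of epoch e
  loop:
    (s, cur, prev) := LL(Y)
    if not VL(Epoch): abort the attempt
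    if s = e mod 3: return cur        // keeps the link
    SC(Y, (e mod 3, default(Y), cur)) // reset

Store(Y, x): SC(Y, (e mod 3, x, prev))   // link and prev from Open(Y)
Read(Y):     Open(Y), clear the link, return cur
Prev(Y):     Open(Y), clear the link, return prev

Once(Y, x):                           // for objects with default ⊥
  if Open(Y) = ⊥: Store(Y, x)
  return Read(Y)

Zero(D, v): Open(D[v]); Store(D[v], 0)

Refresh(D, v):
  repeat twice:
    Open(D[v])
    Store(D[v], Read(D[left(v)]) + Read(D[right(v)]))
```
*Figure 2: Access to epoch-local objects. Arguments are evaluated before a call.*

A *counting tree* `D` is a complete binary tree of epoch-local objects. The default of a node is the number of leaves in its subtree. Leaves are modified only by `Zero`, and internal nodes only by `Refresh`. We use two such trees. `Todo` has a leaf for each of the $n$ tasks, and `Free` has a leaf for each of the $Z$ positions.

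**Drawing tickets.** Tickets flow down a complete binary tree with one leaf per client. *Chunk $z$ of height $h$* is the set of tickets $[z2^h,(z+1)2^h)$. Its halves are chunks $2z$ and $2z+1$ of height $h-1$. A node of height $h$ receives chunks of height $h$.

Each internal node $v$ has an epoch-local pair `S[v]`, with default $(-1,-1)$, recording the last chunk given to each child. For a child $u$, let $\mathrm{box}(u)$ be its entry in this pair. Let $\mathrm{top}(v)$ be the larger entry. Leaf $j$ has an epoch-local integer `Last[j]` with default $-1$.

The *stock* of a node is defined as follows:

- For the root, it is the set of all integers greater than $\mathrm{top}(\text{root})$.
- For any other internal node $v$, it consists of those of $2\,\mathrm{box}(v)$ and $2\,\mathrm{box}(v)+1$ that exceed $\mathrm{top}(v)$.
- For leaf $j$, it is $\{\mathrm{box}(j)\}$ if $\mathrm{box}(j)$ exceeds `Last[j]`, and is empty otherwise.

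A node is *empty* if its stock is empty.

```
Fill(v):
  (o0, o1) := Open(S[v])
  compute the stock of v from (o0, o1), reading box(v) if v is not the root
  if this stock is empty: return
  test whether each child d is empty, using od and a Read of its object
  if neither child is empty: return
  d := an empty child with the smallest od
  od := the least element of the stock of v
  Store(S[v], (o0, o1))

Supply(v):
  Fill(v); Fill(v)
  if v is not the root:
    Supply(parent(v)); Fill(v); Fill(v)

Draw():                               // client j
  Supply(parent(leaf j))
  t := box(leaf j)                    // a Read of the parent's pair
  Open(Last[j]); Store(Last[j], t)
  return t
```
*Figure 3: The ticket tree.*

**Tasks and leases.** Figure 4 gives the rest of the algorithm. A ticket's index steers a walk from the root of `Todo` to a task. All walks of phase $\phi$ use the same threshold `Split[φ][v]` at node $v$. The threshold stays fixed even as the counts in `Todo` fall.

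Client $j$ announces the bin that its ticket earns in a register `Own[j]`. A slow client might see the epoch change during both of its attempts. For this case, task $j$ sets aside a bin for it, called a *gift*. The object `Gift[j]` holds this bin and a bit. After using a gift, the client asks for another by flipping a one-bit register `Req[j]`.

The objects `Split`, `Seen`, `Gift` and `Pin` are epoch-local with default $\bot$.

```
Mark(c):
  v := the leaf of Free at the position of bin c
  Zero(Free, v)
  for each proper ancestor u of v, bottom up: Refresh(Free, u)

Select(x):
  v := the root of Free
  while v is not a leaf:
    a := Prev(Free[left(v)])
    if x < a: v := left(v)
    else:     x := x - a; v := right(v)
  return (e mod 3, position of v)

Task(j):
  Read every epoch-local object in group j
  if j < Q:
    Once(Seen[j], Own[j])
    Mark(Prev(Seen[j]))
    (c, β) := Prev(Gift[j])
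    Mark(c)
    if Req[j] ≠ β: (c, β) := (Select(E + j), 1 - β)      // new gift
    Once(Gift[j], (c, β))
  Mark(Once(Pin[j], Probe(j)))

Walk(φ, v, x):
  if v is leaf j: Task(j); Zero(Todo, v); return
  a := Once(Split[φ][v], Read(Todo[left(v)]))
  if x < a: Walk(φ, left(v), x)
  else:     Walk(φ, right(v), x - a)
  Refresh(Todo, v)

Renew():                              // client j
  if the lease just ended was a gift lease: flip Req[j]
  repeat twice:                       // one attempt; an abort ends it
    LL(Epoch)                         // returns e mod 3
    t := Draw()
    if t ≥ E: SC(Epoch, (e + 1) mod 3)
    else:
      Walk(phase(t), root of Todo, index(t))
      c := Select(t); Own[j] := c
      if VL(Epoch): return c                             // ticket lease
  (_, cur, prev) := LL(Gift[j])
  return the bin in cur, or in prev if cur = ⊥           // gift lease
```
*Figure 4: The lease manager.*

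**Initialization.** There are $O(n\log n)$ epoch-local objects. We partition them into $n$ fixed *groups* of size $O(\log n)$. Client $j$ starts with a gift lease on bin $(2,j)$, and `Req[j]` is 0. The `prev` field of `Gift[j]` is $((2,j),0)$. Both `Own[j]` and the `prev` field of `Seen[j]` are $(2,j)$.

### 5.2 Correctness Proof

Call a completed epoch *thorough* if, for every epoch-local object, some `Open` of it by an attempt of that epoch returns.

**Claim 5.2.** *Suppose all epochs before $e$ are thorough.*

1. *An `Open` in an attempt of epoch $e$ takes at most three iterations.*
2. *Until epoch $e$ ends, the `Open` and `Store` calls of its attempts act as LL and SC on fresh copies of the objects, initialized to their defaults.*
3. *If $e\ge1$, `Prev` returns the final value of the copy from epoch $e-1$. This value may reflect one late `Store`, whose link was still unbroken when epoch $e-1$ ended.*

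*Proof.* We use induction on $e$. The case $e=0$ follows from the initialization, so let $e\ge1$ and fix an object $Y$. Since `Open` validates `Epoch`, every SC on $Y$ uses a link obtained during the epoch of its attempt.

By thoroughness and induction, $Y$ was reset in each of the epochs $1,\dots,e-1$, and it has stamp $(e-1)\bmod3$ when epoch $e$ begins. Those resets broke all links from epochs before $e-1$, and all links that an attempt of epoch $e-1$ could use for a reset. The only older SC that can still succeed is therefore a `Store` from epoch $e-1$. It preserves the stamp, and it can succeed only as the first successful SC on $Y$ in epoch $e$.

So the successful SCs on $Y$ in epoch $e$ are at most one late `Store`, then one reset, and then `Store` calls of epoch $e$. These last calls use links obtained after the reset. This proves parts 2 and 3.

If the third iteration of an `Open` passes its validation, then the first two iterations lie within epoch $e$, and each contains a successful SC on $Y$. At most one of these SCs is late. Hence the reset has happened, and the third iteration returns. ∎

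Through Lemma 5.7, we fix an epoch whose predecessors are thorough, and we refer only to its fresh copies and to times within it.

**Claim 5.3.** *In a counting tree, no value ever increases, and each internal node is at least the sum of its children. After `Refresh(D,v)`, the value of $v$ is at most the sum that its children had when the call began.*

*Proof.* Successful stores to $v$ have disjoint `Open`-to-`Store` intervals, so later ones read the children later. The first two assertions follow by induction on height.

Each iteration of `Refresh` contains a successful store to $v$, by the caller or by someone else. The store in the second iteration obtained its link after the store in the first. It therefore read both children after the call began. ∎

A ticket is *released* when the root gives away the chunk containing it. It is *drawn* when it is stored in `Last`. The released tickets always form a prefix of the nonnegative integers. A ticket below $E$ is *finished* once its holder's walk has returned.

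**Claim 5.4.** *Each released ticket either lies in the stock of exactly one non-root node or has been drawn exactly once. At all times, at most $H$ released tickets are unfinished.*

*Proof.* We show by induction over time that each successful store in `Fill(v)` moves the least chunk in the stock of $v$ to an empty child. Since the store succeeds, `S[v]` was constant from the `Open` to the `Store`. The caller's tests were therefore accurate when it made them.

Node $v$ was nonempty at its test. By induction it has received nothing since, and it has given nothing away because `S[v]` is unchanged. The chosen child was empty at its test. It has received nothing since, so it is still empty. Chunk numbers given out by a node increase, so the whole new chunk enters the child's stock. This proves the first assertion.

The nodes of any one non-root level hold at most $Q$ tickets in total, so at most $Q\log Q$ released tickets are in stock. Each client has at most one drawn, unfinished ticket. Indeed, before it draws again, either its walk returns or the epoch ends. The total is at most $Q(1+\log Q)\le H$. ∎

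In particular, at most $E+H$ tickets are released in an epoch, so all stored numbers are bounded.

**Claim 5.5.** *If a child $u$ of $v$ is empty when `Supply(v)` begins, then $u$ receives a chunk before the call returns. Consequently, every `Draw` completed within the epoch returns a new released ticket.*

*Proof.* We use induction on the depth of $v$. Suppose that $u$ receives nothing, so that it is empty throughout the call.

At most one store to `S[v]` succeeds during the call. The first such store serves the sibling of $u$ and makes the sibling's entry the larger one. A second would obtain its link after the first, find $u$ empty, and serve $u$.

A `Fill(v)` during which `S[v]` does not change must find $v$ empty, since otherwise its own store would succeed. Hence one of the first two calls to `Fill` finds $v$ empty, and $v$ is not the root.

After that moment, $v$ receives a chunk. This happens either before `Supply(parent(v))` begins or, by induction, before it returns. At most one of the two halves leaves $v$ during our call, so $v$ is nonempty throughout the last two calls to `Fill`. Each of them then contains a successful store to `S[v]`, a contradiction.

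Only client $j$ can empty leaf $j$. So its leaf is nonempty when `Supply` returns, and Claim 5.4 gives the last assertion. ∎

The next claim says that each distinct index whose walk has returned accounts for one unit of progress.

**Claim 5.6.** *Fix a phase $\phi$ and a node $v$ of `Todo`. Suppose `Todo[v]` is at most an integer $u$ at time $\sigma$, and no call `Walk(φ,v,·)` begins before $\sigma$. For $\tau\ge\sigma$, let $I$ be the set of $x$ for which a call `Walk(φ,v,x)` has returned by time $\tau$. Then at time $\tau$,*
$$\mathtt{Todo}[v]\le\big|\{0,\dots,u-1\}\setminus I\big|.$$

*Proof.* We use induction on height. If $I$ is empty, Claim 5.3 suffices. If $I$ is nonempty and $v$ is a leaf, its value is zero.

Otherwise, let $a$ be the value of `Split[φ][v]`. It was read from the left child at some time $\sigma'\ge\sigma$, before any walk of phase $\phi$ entered either child. At time $\sigma'$ the left child has value $a$. By Claim 5.3, the right child has value at most $u-a$.

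Among the calls on $v$ of phase $\phi$ that have returned by $\tau$, take the one whose `Refresh` of $v$ began last, say at time $\rho$. By time $\rho$, all of these calls have returned from their recursive calls. By induction, the values of the two children at time $\rho$ are at most
$$|\{0,\dots,a-1\}\setminus I|\quad\text{and}\quad|\{a,\dots,u-1\}\setminus I|.$$
Claim 5.3, applied to that `Refresh`, completes the proof. ∎

**Lemma 5.7.** *If the epoch ends, then every task has been executed in full within it.*

*Proof.* The epoch ends only after a ticket $t\ge E$ is drawn, so all tickets below $E$ have been released. Let $\sigma_0$ be the start of the epoch. Let $\sigma_{\phi+1}$ be the moment just after the last ticket of phase $\phi$ is released. No walk of phase $\phi$ begins before $\sigma_\phi$.

At $\sigma_0$ the root of `Todo` equals $U_0$. Suppose it is at most $U_\phi$ at $\sigma_\phi$. Each index of phase $\phi$ belongs to $N_\phi/U_\phi$ tickets. By Claim 5.4, the number of indices with no finished ticket at $\sigma_{\phi+1}$ is at most
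$$HU_\phi/N_\phi\le U_\phi/2.$$
By Claim 5.6, the root is then at most $U_\phi/2$.

After the last phase the root is at most $1/2$, and hence zero. By Claim 5.3 every leaf is zero, and a leaf is zeroed only after its task has returned. ∎

Task $j$ opens every object in group $j$. By induction, every completed epoch is thorough, so the statements above hold for all epochs.

In a completed epoch $e$, each of `Seen[j]`, `Gift[j]` and `Pin[j]` is set exactly once. We write $\mathrm{Seen}_e[j]$, $\mathrm{Gift}_e[j]$ and $\mathrm{Pin}_e[j]$ for their values, and use the subscript $-1$ for initial `prev` values. No late store changes these values, because setting the object broke all links that saw $\bot$.

**Claim 5.8.** *In epoch $e$, `Select` is an injective map from $\{0,\dots,E+Q-1\}$ to shelf $e\bmod3$. If $e\ge1$, it returns none of the bins in $\mathrm{Seen}_{e-2}$, $\mathrm{Gift}_{e-2}$ or $\mathrm{Pin}_{e-1}$.*

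*Proof.* In epoch 0, `Select(x)` returns $(0,x)$. Let $e\ge1$. Epoch $e-1$ marks only the positions of the listed bins. By Lemma 5.7, it completes a `Mark` for each of these positions. Fix one such call per position.

Once the fixed calls passing through a node of `Free` have finished with it, the node equals the number of leaves below it that this epoch never marks. This follows by induction on height. The lower bound is Claim 5.3. For the upper bound, apply Claim 5.3 to the last of these calls to begin refreshing the node. If there is no such call, the default is already correct. A late store can be regarded as a last step of the epoch, so by Claim 5.3 it cannot change an exact count.

Thus `Select(x)` returns the unmarked position of rank $x$. There are at least $Z-n-2Q\ge E+Q$ unmarked positions. ∎

We say that client $j$'s gift is *replaced* in epoch $e$ if $\mathrm{Gift}_e[j]$ comes from the line labeled "new gift".

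**Claim 5.9.** *A gift that is used by a lease is not replaced before that lease ends. No gift is used by two leases.*

*Proof.* The bit of $\mathrm{Gift}_e[j]$ equals a value of `Req[j]` read during epoch $e$, before `Gift[j]` was set. The gift is replaced exactly when this bit differs from the previous one.

Consider a `Renew` that returns a gift. `Req[j]` is constant from the start of its first attempt until the resulting lease ends. An attempt ends without returning only if its epoch has ended. So the epoch $g$ of the second attempt begins after the first attempt starts, and it ends before the gift is read.

By Lemma 5.7, $\mathrm{Gift}_g[j]$ is set, and its bit equals `Req[j]`. Every later value set before the lease ends therefore equals $\mathrm{Gift}_g[j]$. The last two lines of `Renew` read the most recently set value, so the lease uses this gift. The same reasoning applies to the initial lease with $g=-1$.

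Consecutive gift leases of a client have opposite bits, so a replacement occurs between them. ∎

**Lemma 5.10.** *The lease manager is safe.*

*Proof.* The *date* of a ticket lease is the epoch of its successful attempt. The date of a gift lease is the epoch in which its gift was selected, or $-1$ for an initial gift.

Consider two leases on the same bin $c$, with dates $g\le e$. Initial leases have different bins. Other leases with the same date use different arguments of `Select`, by Claims 5.5 and 5.9, and so they also have different bins. Hence $g<e$. Both dates agree with the shelf of $c$ modulo 3, so $g\le e-3$.

Let client $j$ hold the lease dated $g$. By Claim 5.8, neither $\mathrm{Seen}_{e-2}[j]$ nor $\mathrm{Gift}_{e-2}[j]$ contains $c$. There are two cases.

- For a ticket lease, `Own[j]` equals $c$ from some time in epoch $g$ until the lease ends. But $\mathrm{Seen}_{e-2}[j]$ was read from `Own[j]` during epoch $e-2>g$. So the lease had ended by then.
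- For a gift lease, the gift was replaced by the end of epoch $e-2$. By Claim 5.9, the lease had ended by then.

The other lease begins in epoch $e$ or later, so all of epoch $e-1$ lies between the two. For every $i<n$, the bin $\mathrm{Pin}_{e-1}[i]$ was returned by an execution of `Probe(i)` within epoch $e-1$. It differs from $c$ by Claim 5.8. ∎

**Time and space.** An attempt decodes one ticket, follows a constant number of tree paths, and reads one group. This takes $O(\log n)$ steps and at most one probe. It holds at most three links: one to `Epoch`, one awaiting a `Store`, and one for a read. There are $3Z=O(n+Q\log Q\log n)$ bins, $O(n\log n)$ objects, and $O(\log n)$ local words per client. This proves Result 3.

## 6 LL/SC from Pointer-Width CAS

We first build *core* LL/SC objects that support a constant number of links per process. We write their operations as `ll`, `vl` and `sc`. Section 6.3 extends them to $k$ links.

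### 6.1 Implementation of the Core Objects

**Pages.** Let
$$\lambda=\lceil\log(PL)\rceil,\qquad \ell=\min(L,\lambda),\qquad d=\lceil(L+1)/\ell\rceil.$$
A core object $X$ is one word `X.ptr` pointing to a tree of *pages* that holds its value. A page contains data, two child pointers, and a *label* naming a bin. There are two classes of objects and pages:

- A *small* object has a value of $O(1)$ words, stored in one small page.
- A *large* object has a value of $L+1$ words, stored in $d$ large pages with $\ell$ data words each. Page 1 is the root, and page $i$ has children $2i$ and $2i+1$ where these exist.

Each class has its own lease manager, whose bins are arrays of pointers to pages of that class. All LL/SC objects used by either manager are small core objects. For both managers, $Q$ is the least power of two with $Q\ge2P$, and each process controls two clients.

**Threads.** Each process interleaves three logical threads. The *main* thread executes the user's operations. One *background* thread per class executes calls to `Renew`.

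Every thread has three announcement slots `A[s]` for small objects and one spare small page. The main thread also has one slot for large objects and one spare large tree. Each background thread has a register `G`, called its *guard*.

**Trading pages.** For each class, one of the process's two clients is *active*. A thread disposes of a page by *trading* it for the next unused entry in the active client's bin. A trade is not interrupted by other threads of the same process.

Meanwhile, the background thread runs `Renew` for the other client. When that call returns, the two clients exchange roles, `pos` is reset to zero, and the next `Renew` begins.

**Announcing.** To read and announce `X.ptr` atomically, a thread posts a *request* in its slot. A request is a small page $r$ containing the address of `X.ptr`. Either the thread or a probe then replaces the request by a value read from that address. Pages have even addresses, and we encode the request as $\mathrm{req}(r)=r+1$.

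```
Trade(x):                         // c: active client's bin for x's class
  y := bin[c][pos]; x.label := c; bin[c][pos] := x
  pos := pos + 1; return y

Acquire(X, s):
  r := the spare small page; r.data := address of X.ptr
  A[s] := req(r)
  x := X.ptr
  CAS(A[s], req(r), x)
  the spare small page := Trade(r)
  return A[s]

ll(X):
  s := an unused slot of X's class   // in use until the link is given up
  x := Acquire(X, s)
  return the value stored in tree x

vl(X): return X.ptr = x              // x from the matching ll

sc(X, v):
  write v into the spare tree y of X's class
  if not CAS(X.ptr, x, y): return false
  list the pages of x, then Trade each of them
  link the pages received into a new spare tree
  return true

ProbeSlot(s, i):
  a := A[s]
  if a = req(r) for some r:
    G := r
    if A[s] = a:                                  // validation
      x := the word at address r.data
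      CAS(A[s], a, x)
    a := A[s]
  if a is a request: return any bin
  follow child pointers from a to page i; return its label

ProbeGuard(G'): r := G'; return r.label
```
*Figure 5: Core objects. The spare tree of the small class is the spare small page.*

The small manager has the probe `ProbeSlot(s,1)` for each small slot and `ProbeGuard` for each guard. The large manager has `ProbeSlot(s,i)` for each large slot and each $i\le d$. We pad both lists with probes that return any bin, up to the smallest size allowed by Result 3. The resulting sizes are
$$n_1=O(P\log P),\qquad n_2=O(Pd+P\log P).$$

**Deamortization.** Count the instructions of a `Renew`, including its probes and core operations, with each trade counted as one instruction. By Result 3, the count is at most $T_1=O(\log P)$ for the small manager and $T_2=O(\lambda)$ for the large one. Neither bound depends on the capacity of a bin. We schedule the background threads by two rules:

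1. After each small trade by one of the other two threads, the small background thread executes one instruction.
2. After each large trade, the large background thread executes $\ell$ instructions, stopping early if its `Renew` returns.

An active client keeps its role for the duration of one `Renew`. During a small `Renew`, the other threads make at most $T_1$ small trades, and the small background thread makes at most $T_1$. During a large `Renew` there are at most $\lceil T_2/\ell\rceil$ large trades. We therefore give small bins $2T_1$ entries and large bins $\lceil T_2/\ell\rceil$ entries.

**Initialization.** Objects, spares and bin entries start with disjoint sets of pages. All slots, guards and unused child pointers start at arbitrary pages of the appropriate class, and labels start at arbitrary bins of that class. Child pointers and labels keep these types forever, so following an outdated tree is harmless.

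### 6.2 Correctness Proof

The core objects and the managers depend on each other, so the proof has two parts. Call a finite execution *sound* if both managers are safe in it and no trade runs past the end of a bin. We first show that the core objects are linearizable in every sound execution. We then show that every finite execution is sound.

Fix a sound execution. Leases on a bin do not overlap, so each page is in exactly one of four states:

- a spare of some thread, possibly serving as a request;
- part of the current tree of some object;
- removed by a successful `sc` and waiting to be traded;
- in a bin.

A page's data and child pointers are written only while it is a spare. A page of an object becomes a spare again only by passing through a bin. Likewise, a posted request is rewritten or posted again only after passing through a bin.

**Observation 6.1.** *Suppose a trade puts a page in bin $c$ and a later trade takes it out. Then every probe of its class has an execution that returns a bin other than $c$, and throughout which the page is in $c$ with label $c$.*

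This holds because a lease uses each entry of its bin at most once. The two trades thus belong to different leases, and Definition 5.1 applies.

**Claim 6.2.** *Suppose `ProbeSlot` validates a request posted by `Acquire(X,s)`. Then the word it reads next through `r.data` is `X.ptr`, and its CAS cannot replace a later request.*

*Proof.* At the validation, the `Acquire` has not yet executed its CAS, so its request page $r$ has not been traded. It suffices to show that $r$ does not enter and leave a bin between the validation and the probe's CAS.

Throughout this interval the probing thread's guard equals $r$. Any probe of that guard made within the interval, while $r$ is in a bin $c$, returns $c$. By Observation 6.1, $r$ cannot leave the bin. ∎

So each completed `Acquire(X,s)` has exactly one successful CAS on `A[s]`. That CAS installs a pointer $x$ that was read from `X.ptr` after the request was posted. We call this read the *load point*. It lies within the `Acquire`.

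**Claim 6.3.** *Consider the pages of tree $x$ at the load point. None of them is taken out of a bin between the load point and the next request in slot $s$.*

*Proof.* Suppose otherwise. Let page $i$ be the first one taken out, from bin $c$. It entered $c$ after the load point. By Observation 6.1, some execution of `ProbeSlot(s,i)` takes place while the page is in $c$ and returns a different bin.

During this probe, `A[s]` holds either $x$ or the request that $x$ replaces. Suppose the probe first reads the request. Then either its validation fails or it executes its CAS. In both cases the request is gone before the probe's last read of `A[s]`. So the probe obtains $x$ in every case.

No page of $x$ has left a bin yet, so the child pointers are intact. The probe reaches page $i$ and returns its label $c$, a contradiction. ∎

**Lemma 6.4.** *In a sound execution the core objects are linearizable.*

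*Proof.* Linearize `ll` at its load point, `vl` at its read, and `sc` at its CAS on `X.ptr`. Pending operations without such a point are dropped.

By Claim 6.3, no page of the tree $x$ obtained by an `ll` becomes a spare while the link is held. Hence `ll` returns the value that $X$ had at the load point.

Every successful `sc` installs the root of a spare tree containing its argument. While the link is held, that root differs from $x$. So `X.ptr` equals $x$ exactly when no `sc` on $X$ has succeeded since the load point. This is the test made by `vl` and `sc`. ∎

**Lemma 6.5.** *Every finite execution is sound.*

*Proof.* The empty execution is sound. Let $\alpha$ be sound, and extend it by one instruction. By Lemma 6.4, we may replace each core operation in $\alpha$ by an atomic step at its linearization point. This moves no probe, no access to `Own` or `Req`, and no endpoint of a lease. It yields executions of both managers in the model of Section 5, where probes are arbitrary.

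The new instruction can violate safety only by starting a lease. It is then the return of a `Renew`, which is a local step of a thread with no pending core operation. Appending this step gives another legal execution of that manager, which is safe by Lemma 5.10.

Result 3 also shows that every `Renew` so far obeys its bound $T_1$ or $T_2$. By the count in Section 6.1, the new instruction cannot run past the end of a bin. ∎

A core operation on a small object takes $O(1)$ time, including the background work that it triggers. On a large object, `vl` takes $O(1)$ time, while `ll` and `sc` take $O(L+d\ell)=O(L)$ time. We can also read the first word of a large object in $O(1)$ time, by calling `Acquire` and reading the root page. We call this operation `peek`.

### 6.3 Supporting $k$ Outstanding LL Operations per Process

Giving each process $k$ announcement slots would let it withhold $k$ whole values from reuse. We avoid this by representing a user's link with a version counter instead.

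Let $K=kP$, and assign handles to processes as in Section 4. A user's object $X$ is a large core object. Its first word is a counter modulo $2K$, initially zero, and the other $L$ words hold the value.

Each handle $h$ has a small core object `Link[h]`, initially $\bot$, that can hold a pair of an object and a counter. Successive SCs on $X$ inspect these objects in turn and erase outdated pairs before the counter wraps around. In Figure 6, `read` is an `ll` whose link is cleared at once.

```
Set(h, z):
  repeat at most twice:
    ll(Link[h])
    if sc(Link[h], z): return

LL(X):
  h := an unused handle
  (m, v) := ll(X)
  Set(h, (X, m))
  if not vl(X): Set(h, ⊥)
  return (v, h)

VL(X, h):
  m := peek(X)
  return read(Link[h]) = (X, m)

SC(X, h, v):
  (m, _) := ll(X)
  if read(Link[h]) ≠ (X, m): return false
  j := m mod K
  z := ll(Link[j])
  if z = (X, m') for some m' ≠ m, and vl(X): sc(Link[j], ⊥)
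  return sc(X, ((m + 1) mod 2K, v))
```
*Figure 6: LL/SC with $k$ handles per process. SC and CL return their handle to the unused list as they finish.*

`Set` always succeeds. Other processes can only change `Link[h]` from a pair to $\bot$, so after one failure nothing can interfere with the second try.

Number the versions of $X$ by $0,1,2,\dots$, so that version $i$ has counter $i\bmod2K$. Consider an LL that reads version $i$ and returns handle $h$. The next claim concerns the period from its response until $h$ is given up. In this period `Link[h]` is $(X,i\bmod2K)$ or $\bot$, and once it is $\bot$ it stays so.

**Claim 6.6.** *If `Link[h]` is $\bot$, then version $i$ has been replaced. If $X$ has reached version $i+K+1$, then `Link[h]` is $\bot$.*

*Proof.* The LL itself writes $\bot$ only after its `vl` fails, which means that version $i$ was replaced. Any SC that erases the pair first reads it and then validates a version of $X$ with a different counter. This validation follows the LL's read of version $i$, so the validated version is later than $i$.

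For the second assertion, we may assume that the LL's `vl` succeeded. The pair was then written while version $i$ was current. Choose $i'\in\{i+1,\dots,i+K\}$ with $i'\equiv h\pmod K$. The SC that replaced version $i'$ inspected `Link[h]` after the pair was written.

If it found $\bot$, we are done. Otherwise it found a counter different from its own, since $0<i'-i<2K$. Its `vl` succeeded, because its final `sc` did. It therefore tried to erase the pair, and it could fail only if someone else had erased it first. ∎

**Lemma 6.7.** *Figure 6 is linearizable.*

*Proof.* Linearize LL at its `ll(X)`, which reads some version $i$. A VL or SC with the resulting handle reads a version $i^*\ge i$ and then tests `Link[h]`.

If the test fails, then either the counters differ or `Link[h]` is $\bot$. In both cases version $i$ has been replaced, using Claim 6.6 for the second case. We linearize the operation at its read of `Link[h]`, and it correctly returns false.

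If the test passes, then $i^*\equiv i\pmod{2K}$, and Claim 6.6 gives $i^*\le i+K$. Hence $i^*=i$. A VL is linearized at its `peek` and correctly returns true. An SC is linearized at its final `sc`, which succeeds exactly when version $i$ is still current. ∎

**Time complexity.** Each operation in Figure 6 makes a constant number of core calls, and holds at most one large and one small core link at a time. LL and SC take $O(L)$ time. VL and CL take $O(1)$ time.

**Space complexity.** We have $d\ell=O(L)$, $d\lambda=O(L+\lambda)$ and $\log n_2=O(\lambda)$. A small bin and its pages occupy $O(\log P)$ words. A large bin and its pages occupy $O(\lambda)$ words. Result 3 gives the following totals.

| Component | Words |
|---|---|
| The $M$ objects | $O(ML)$ |
| Spares, slots, guards and local memory of threads | $O(P(L+\lambda))$ |
| `Link` objects and handle lists | $O(kP)$ |
| Objects of the two managers | $O(PL+P\lambda^2)$ |
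| $O(P\log^2P)$ small bins | $O(P\log^3P)$ |
| $O(Pd+P\lambda\log P)$ large bins | $O(PL+P\lambda^3)$ |

Since $\lambda^3=O(\log^3P+\log^3L)=O(\log^3P+L)$, the sum is $O((M+P)L+kP+P\log^3P)$.

**Word size.** CAS is applied only to `X.ptr` and `A[s]`, both of which hold addresses. Apart from user data, every other field holds an address or an integer whose range is at most a constant times the memory size. After padding the memory by a constant factor, each field fits in a pointer-width word. This proves Result 1.

## 7 Conclusion and Discussion

Deterministic constant time LL/SC does not need space quadratic in the number of processes, even with pointer-width CAS. For full-word and multiword values, $O((M+P)L+kP+P\log^3P)$ words suffice. When a logarithmic tag fits in the word, $O(M+kP)$ words suffice.

We do not know whether the $P\log^3P$ term can be removed. Its three logarithms come from the tickets held at each level of the ticket tree, the number of phases in an epoch, and the time to obtain one bin. It also remains open whether the tags of Result 2 can be shortened to the length used in [5] without randomization, and whether our bounds can be achieved when $P$ and $k$ are not known in advance.
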